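# HIGH BREAKDOWN REGRESSION THAT IS NEARLY AS STABLE AS LEAST SQUARES ON REGULAR DATA

Claude

*Autonomous unpublished manuscript*

## Abstract

High breakdown regression estimates can jump when one entry of the data is slightly altered. We first show that deleting outliers and refitting by least squares cannot remove such jumps, if there are $p\ge2$ coefficients, the design is in general position and more than $p$ points are retained.

We then construct a regression, scale and affine equivariant estimate which, at every data set in general position, is locally Lipschitz and has a breakdown point within one observation of the maximum. Its Lipschitz constants depend on the data only through one invariant index. Suppose that the inliers are i.i.d. with symmetric errors, finite second moments and a small ball property, and that $N\ge Cp$. With high probability the index is then bounded over all replacements of $L\le(1/2-\gamma)N$ observations. On each such contaminated sample, in standardized units:

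- the estimation error is $O(L/N+\sqrt{p/N})$;
- a further error of size $\delta$ in one observation moves the estimate by $O(\sqrt p\,\min(\delta,1)/N)$;
- a small perturbation of the whole data matrix moves it by at most $O(1)$ times the Frobenius norm, and $O(\sqrt{\log(p+1)})$ times the spectral norm, of the perturbation.

Apart from the logarithm, these sensitivities are those of least squares on clean data, and no equivariant estimate improves their order. Under an eighth moment condition, one tuning constant brings the estimate asymptotically as close as desired to least squares on clean samples. We do not give an efficient algorithm.

## I. Introduction

We consider the linear model $y_i=\alpha^Tx_i+e_i$ with $x_i\in\mathbb R^p$, where $p$ counts the intercept if there is one. The data set $A$ is the $N\times(p+1)$ matrix with rows $z_i=(x_i,y_i)$, and $N>p$. An unknown number $L$ of rows are arbitrary outliers.

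Hettmansperger and Sheather [1992] mistyped one entry of the engine knock data, 15.1 for 14.1, and saw the least median of squares intercept go from 30.1 to $-86.5$. Kashyap and Maiyuran [1993] held that identifying and discarding the outliers is the sole cure for this behavior, and they chose the discarded set by maximum likelihood. Yet in their own Tables 5 and 6 the same typing error takes the optimal intercept for $L=5$ from 35.11 to $-88.73$.

Can an equivariant estimate resist nearly fifty percent of outliers and still react to small errors as mildly as least squares does on clean data? The bound must hold at the contaminated data, since those are the data we have.

We need units in which to ask this question. For a positive definite matrix $\Gamma$ of order $p+1$, let $|w|_\Gamma=(w^T\Gamma w)^{1/2}$. A change $h$ in the coefficients has size
$$[h]_\Gamma=\frac{|(h,0)|_\Gamma}{\min_b|(-b,1)|_\Gamma}.$$
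If $\Gamma$ is the second moment matrix of an inlier, this is the root mean square change in the forecast, divided by the standard deviation of the error.

Let $F$ be a perturbation of $A$, with rows $f_i$. Let $\|F\|_{q,\Gamma}$ be the $\ell_q$ norm of the singular values of $N^{-1/2}F\Gamma^{-1/2}$. The cases $q=2$ and $q=\infty$ are the standardized Frobenius and spectral norms. Let
$$\eta_\Gamma(F)=\sup_{|w|_\Gamma=1}\frac1N\sum_i\min(1,|w^Tf_i|).$$
We omit $\Gamma$ when it is clear. If $\delta_i=|\Gamma^{-1/2}f_i|$, then
$$\eta(F)\le\frac1N\sum_i\min(1,\delta_i),\qquad \eta(F)\le\|F\|_\infty\le\|F\|_2=\Big(\frac1N\sum_i\delta_i^2\Big)^{1/2}.\tag{1.1}$$

**Definition 1 (robust scale):** Let $\rho(u)=u^2/(1+u^2)$, $\Phi_A(w)=N^{-1}\sum_i\rho(w^Tz_i)$ and $\beta=(N-p)/2N$. Let $\mathcal D$ be the set of data sets for which, whenever $w\ne0$, more than $\beta N$ of the numbers $w^Tz_i$ are nonzero. For $A\in\mathcal D$, the scale $s_A(w)$ is the unique $s>0$ with $\Phi_A(w/s)=\beta$.

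A data set is in *general position* if any $p+1$ of its rows are linearly independent. Every such set belongs to $\mathcal D$.

**Definition 2 (regularity index):** For $A\in\mathcal D$, $k(\Gamma,A)$ is the least $k$ such that, for all $w\ne0$ and with $u_i=w^Tz_i/s_A(w)$,
$$e^{-k}\le\frac{s_A(w)}{|w|_\Gamma}\le e^k,\qquad \frac1N\sum_i\rho(u_i)(1-\rho(u_i))\ge e^{-k}.\tag{1.2}$$
Let $k_A=\min_\Gamma k(\Gamma,A)$, and let $\Gamma_A$ be a minimizer.

The first condition says that the scale is roughly ellipsoidal. The second says that in each direction a fixed fraction of the points are of the order of the scale. By compactness $k_A$ is finite and the minimum is attained. Also $k_A\ge\log4$. By regular data we mean data with bounded index.

*Equivariance* refers to all invertible maps $(x,y)\mapsto(Ux,\,ty+v^Tx)$, and so combines regression, scale and affine equivariance. The sizes and indices above are invariant when $\Gamma$ is transformed as a second moment matrix. By the Cholesky factorization, one of these maps turns any given $\Gamma$ into $I$. We call the result $\Gamma$-*coordinates*.

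Section II shows that deletion rules cannot answer the question when $p\ge2$. Section III constructs an estimate and bounds its sensitivity at every $A\in\mathcal D$ in terms of the index. Section IV bounds the index and the estimation error for contaminated random samples, and treats efficiency. Section V covers breakdown and sharpness. Earlier work is compared in Section VII.

## II. Deletion Followed by Least Squares

For a subset $S$ of the observations, let $P_S=(\sum_{i\in S}x_ix_i^T)^{-1}$ and let $\alpha_S(y)$ be the least squares estimate from $S$. A *deletion rule* is any function $T$ with $T(y)=\alpha_{S(y)}(y)$ and $\#S(y)\ge p+1$. The number of deleted points may depend on the data. Let $\mathbf e_i$ be the $i$th unit vector.

**Theorem 1:** Let $p\ge2$, and let any $p$ of the $x_i$ be linearly independent. For every deletion rule $T$ and almost every $y$, there is an index $i$ such that $t\mapsto T(y+t\mathbf e_i)$ is discontinuous or unbounded.

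**Proof:** For $i\notin S$ and $\#S\ge p$, the usual updating formulas are
$$P_{S\cup i}\,x_i=\frac{P_Sx_i}{1+x_i^TP_Sx_i},\qquad \alpha_{S\cup i}=\alpha_S+P_{S\cup i}\,x_i\,(y_i-\alpha_S^Tx_i).\tag{2.1}$$

Let $S$ and $S'$ have at least $p+1$ members each and differ in at least two indices. Then the linear map $\alpha_S-\alpha_{S'}$ has rank at least two. If $i,j\in S\setminus S'$, its columns $P_Sx_i$ and $P_Sx_j$ are independent, and likewise with $S,S'$ exchanged. Otherwise $S=S_0\cup i$ and $S'=S_0\cup j$. By (2.1), columns $i$ and $j$ are then nonzero multiples of $P_{S_0}x_i$ and $P_{S_0}x_j$.

Hence, for almost every $y$, no coordinate line through $y$ meets any of these sets $\{\alpha_S=\alpha_{S'}\}$. For $i\in S$, (2.1) also gives $0<x_i^TP_Sx_i<1$. So for almost every $y$ no member of any $S$ has residual zero from $\alpha_S$.

Fix such a $y$ and an $i\in S(y)$. Suppose that the residual of $i$ is positive, the other case being symmetric, and that $T(y+t\mathbf e_i)$ is continuous. Let $[0,t^*]$ be the maximal interval at each point of which $T$ equals some $\alpha_S$ with $i\in S$. On it $x_i^TT$ is piecewise affine, with finitely many possible slopes, all in $(0,1)$. The residual of $i$ therefore increases.

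If $t^*<\infty$, continuity gives $\alpha_S=\alpha_{S'}$ at $t^*$ for some $S\ni i$ and $S'\not\ni i$. Then $S=S'\cup i$, and (2.1) forces the residual of $i$ to vanish, a contradiction. Thus $t^*=\infty$, and $x_i^TT$ is unbounded. ∎

**Comment:** The condition $p\ge2$ is needed. The trimmed mean is a continuous and resistant deletion rule for $p=1$.

## III. The Stable Estimate and Its Construction

We first measure how well a coefficient vector $a$ fits $A$. Fix a tuning constant $M\ge1$ and let $\psi(u)=M\tanh(u/M)$. Let $\sigma_A=\inf_bs_A(-b,1)$ and
$$m_A(a)=\sup_{v\ne0}\frac1N\sum_i\psi\Big(\frac{y_i-a^Tx_i}{\sigma_A}\Big)\,\psi\Big(\frac{v^Tx_i}{s_A(v,0)}\Big).$$
Let $A^a$ be the reflected data set, with rows $(x_i,\,2a^Tx_i-y_i)$. Let $d(A,B)=\sup_{w\ne0}|\log s_A(w)-\log s_B(w)|$. Define
$$g_A(a)=\min(1,m_A(a))+(d(A,A^a)-1)_+,\qquad r_A=\inf_ag_A(a)+\frac1N.\tag{3.1}$$

A minimizer of $g_A$ is accurate, but it may jump. We replace it by a stable point at distance $O(r_A)$ from it.

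Let $q=2+\log(p+1)$, and for a perturbation $F$ put
$$Q_\Gamma(F)=\min_G\big(\|G\|_{2,\Gamma}^2+\|F-G\|_{q,\Gamma}^2\big),\qquad D_\Gamma(F)=\min\big(\|F\|_{2,\Gamma},\ \sqrt q\,\|F\|_{q,\Gamma}\big).$$

Fix a *level* $(k,r)$, where $k\ge2$ is an integer and $0<r\le e^2(2k+1)$. The Appendix specifies constants $R_0<R$ depending only on $k$, and $\theta,\lambda$ depending only on $k$ and $M$. Let $\varphi$ be a smooth nondecreasing function with $\varphi(t)=t$ on $[0,R/2]$, which is constant and at most $R$ on $[R,\infty)$.

A *label* is a pair $\ell=(\Gamma,B)$ with $B\in\mathcal D$. Its mismatch with an arbitrary matrix $A$ is
$$J_j(\ell,A)=(k(\Gamma,B)-j)_++\frac{Q_\Gamma(A-B)}{(\theta r)^2}.$$
The following function measures the distance from $b$ to the farthest plausible fit:
$$W(b,A)=\max\Big\{0,\ \sup_{\ell,a}\Big[\varphi\Big(\frac{[b-a]_\Gamma^2}{r^2}\Big)-RJ_{k+1}(\ell,A)-R\Big(\frac{g_B(a)}r-2\Big)_+\Big]\Big\}.\tag{3.2}$$

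We smooth $W$ by letting the data perform a random walk with costly steps. Put $\operatorname{cost}(A,0)=0$ and, for $G\ne0$,
$$\operatorname{cost}(A,G)=\frac\lambda{r^2}\inf\Big\{\frac{D_\Gamma(G)^2}{1-J_{k+5}(\ell,A)}:\ J_{k+5}(\ell,A)<1\Big\},\tag{3.3}$$
where $\inf\emptyset=\infty$. Write "av" for the average over the two choices of sign. Starting from $V_0=W$, let
$$V_{n+1}(b,A)=\sup_G\big[\operatorname{av}V_n(b,A\pm G)-\operatorname{cost}(A,G)\big].\tag{3.4}$$
The $V_n$ increase to a limit $V$ with values in $[0,R]$.

Let $T_{k,r}(A)$ be the mean of the probability density on $\mathbb R^p$ proportional to
$$(1-V(b,A)/R_0)_+^2\,e^{-pV(b,A)}.\tag{3.5}$$
We shall see that this density exists when $k_A\le k$ and $r_A\le r$. With $\chi(t)=(1-|t|)_+$, the estimate is
$$T(A)=\sum_{k,j\in\mathbb Z}\chi(k-1-k_A)\,\chi(j-1-\log r_A)\,T_{k,e^j}(A).\tag{3.6}$$
This is a convex combination of at most four terms. It requires no knowledge of $L$, the error scale or the design covariance.

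**Theorem 2:** $T$ is well defined and equivariant on $\mathcal D$. Suppose that $k(\Gamma,A)\le k$.

A. There is a constant $C_0$, depending only on $k$, such that every $a$ with $g_A(a)\le2k$ satisfies
$$[T(A)-a]_\Gamma\le C_0\,(g_A(a)+1/N).$$

B. There are constants $c,C>0$, depending only on $k$ and $M$, such that $\eta(F)\le c$ implies $A+F\in\mathcal D$ and
$$[T(A+F)-T(A)]_\Gamma\le C\min\Big\{\sqrt p\,\eta(F),\ \sqrt{\eta(F)},\ \|F\|_2,\ \sqrt{\log(p+1)}\,\|F\|_\infty\Big\}.\tag{3.7}$$

The proof is in the Appendix.

**Comment 1:** The theorem is deterministic. It covers errors in the $x$ values as well as the $y$ values, and it shows that $T$ is locally Lipschitz on all of $\mathcal D$.

**Comment 2:** For comparison, let $A^TA/N=I$. The derivative of least squares in the direction with rows $(\dot x_i,\dot y_i)$ is $N^{-1}\sum(x_i\dot y_i+\dot x_iy_i)$. Its norm is at most $2\|F\|_\infty$. An error $\delta$ in $y_i$ moves the fit by $|x_i|\delta/N$, and the root mean square of the $|x_i|$ is $\sqrt p$.

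**Comment 3:** The main difficulty is equivariance. The norm in which errors are measured depends on the contaminated data, and Definition 2 determines it only up to a constant factor. The usual smoothing of Lasry and Lions [1986] needs one fixed Hilbert norm. The random walk (3.4) needs only a martingale inequality, which survives a constant change of norm.

## IV. Estimate with Contaminated Random Data

Let $0<\gamma<1/2$. Let the uncontaminated rows be i.i.d. copies of $z=(x,\alpha^Tx+e)$, with $\Gamma=\mathbb Ezz^T$ finite and positive definite. We assume that $(x,e)$ and $(x,-e)$ have the same law, and that for some $c_0>0$
$$\Pr\{|w^Tz|\le c_0|w|_\Gamma\}\le\gamma/4\quad\text{for all }w\ne0.\tag{4.1}$$
This allows an intercept, heavy tails, heteroscedastic errors and any condition number.

**Theorem 3:** There are constants $k$ and $C'$, depending only on $\gamma$ and $c_0$, and a constant $C$, depending also on $M$, with the following property. Let $t>0$ and $N\ge C'(p+t)$. With probability at least $1-e^{-t}$, every $A$ obtained by replacing $L\le(1/2-\gamma)N$ rows belongs to $\mathcal D$ and satisfies
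$$k(\Gamma,A)\le k,\qquad [T(A)-\alpha]_\Gamma\le C\Big(\frac LN+\sqrt{\frac{p+t}N}\Big).$$
In particular, (3.7) holds at all these data sets with constants independent of $N$ and $p$.

**Proof:** Use $\Gamma$-coordinates, in which $\alpha=0$. Put $\epsilon=L/N$. Sets formed by unions and intersections of at most four half-spaces have VC dimension $O(p)$. With probability at least $1-e^{-t}$, all their frequencies in the clean sample are within $u=O(\sqrt{(p+t)/N})$ of their probabilities [van der Vaart and Wellner, 1996]. Their frequencies in $A$ are then within $\epsilon+u$. Choose $C'$ so that $u\le\gamma/4$ and $\beta\ge1/2-\gamma/4$.

Since $\rho$ is a mixture of indicators,
$$|\Phi_A(w)-\mathbb E\rho(w^Tz)|\le\epsilon+u.\tag{4.2}$$
For $|w|=1$ and a large constant $H$,
$$\Phi_A(Hw)\ge\tfrac{1+\gamma}2\,\rho(c_0H)>\beta,\qquad \Phi_A(w/H)\le H^{-2}+\epsilon+u<\beta.$$
Thus $1/H\le s_A(w)\le H$. By (4.1) and Chebyshev's inequality, at least a quarter of the rows of $A$ have $c_0<|w^Tz_i|\le2$. This proves (1.2) for some $k$.

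The product $\psi(y/\sigma)\psi(v^Tx)$ has mean zero. It is a signed mixture, of total weight $4M^2$, of indicators of intersections of two half-spaces. Hence $m_A(0)\le4M^2(\epsilon+u)$.

By symmetry and (4.2), $|\Phi_{A^0}-\Phi_A|\le2(\epsilon+u)$. Lemma 1 of the Appendix gives $d(A,A^0)\le1$ when $\epsilon+u$ is below a constant. In all cases $g_A(0)\le2k$, by Lemma 2. Therefore $g_A(0)\le C(\epsilon+u)$, and Theorem 2A applies. ∎

**Comment:** The rate $\epsilon+\sqrt{p/N}$ is minimax already for Gaussian design and errors under Huber contamination [Gao, 2020]. Stability therefore costs nothing in the order of the error.

**Theorem 4:** Suppose in addition that $L=0$ and $\mathbb E(w^Tz)^8\le c_1|w|_\Gamma^8$ for all $w$. Let $\hat\alpha$ be the least squares estimate. For fixed $p$ and every $\xi>0$,
$$\limsup_{N\to\infty}\ \Pr\Big\{[T(A)-\hat\alpha]_\Gamma>\xi\sqrt{p/N}\Big\}\le\frac C{\xi M^2},$$
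where $C$ depends only on $\gamma,c_0,c_1$.

The proof is in the Appendix. With homoscedastic errors, the error of $\hat\alpha$ is of order $\sqrt{p/N}$. A choice of $M$ independent of $p$ thus makes the difference between the two estimates as small a fraction of this error as we wish.

## V. Miscellaneous Topics

### A) Breakdown point

**Theorem 5:** Let $A$ be in general position and $L<(N-p)/2$. Then $T$ is defined and bounded on the data sets obtained by replacing $L$ rows of $A$.

**Proof:** On the unit sphere, the $(p+1)$th smallest of the numbers $|w^Tz_i|$ is continuous and positive, hence at least some $c>0$. All these numbers are at most some $C$. After the replacement, at least $N-p-L>\beta N$ of them lie in $[c,C]$, and at most $L<\beta N$ exceed $C$. So the scale is bounded above and below, and the average in (1.2) is bounded below, uniformly over the replacements. The index with $\Gamma=I$ is therefore bounded. Apply Theorem 2A with $a=0$, using Lemma 2(i). ∎

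The breakdown point is thus at least $\lceil(N-p)/2\rceil/N$. The upper bound for regression equivariant estimates is $(\lfloor(N-p)/2\rfloor+1)/N$ [Rousseeuw and Leroy, 1987].

### B) Sharpness

**Theorem 6:** Let the design matrix satisfy $X^TX=NI$, let $\Gamma=I$, and let $T'$ be any regression equivariant estimate.

A. The perturbation $y\mapsto y+Xh$ has $\|F\|_2=\|F\|_\infty=|h|$ and moves $T'$ by $h$.

B. Suppose that, on some open box of responses, changing one response by $\delta$ always moves $T'$ by at most $\Lambda|\delta|/N$. Then $\Lambda\ge\sqrt p$.

**Proof:** Part A is regression equivariance. In part B, $T'$ is Lipschitz on the box, and so is differentiable at some point. There, equivariance gives $\sum_i(\partial T'/\partial y_i)x_i^T=I$. Taking traces, $p\le(\Lambda/N)\sum|x_i|\le\Lambda\sqrt p$. ∎

## VI. Examples

**Example 1 (three groups):** Fit only an intercept to $N=3n$ responses, with $n$ at each of $-1$, $0$ and $1$. With $L=n$, the optimal subset fits of Kashyap and Maiyuran are $\pm1/2$. Lowering one response at 1 by an arbitrarily small $\delta$ selects $1/2$, and raising it selects $-1/2$. Any $w\ne0$ annihilates at most one of the three groups, so the index is bounded independently of $n$. Hence $T$ moves by $O(\delta/N)$.

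**Example 2 (transcription errors):** Take any contaminated sample in Theorem 3. Alter $m\le cN$ further rows, each by at most $\delta$ in standardized units. By (1.1) and (3.7), $T$ moves by at most
$$C\min(\delta,1)\,\min\big(m\sqrt p/N,\ \sqrt{m/N}\big).$$

**Example 3 (rounding):** Take such a sample with $\Gamma=I$, and give every entry an independent error, uniform on $[-\delta,\delta]$, with $\delta$ small. Each row moves by about $\delta\sqrt p$. With high probability, however, $\|F\|_\infty=O(\delta)$. So $T$ moves by only $O(\delta\sqrt{\log(p+1)})$.

## VII. Discussion and Comparison

The closest earlier result is that of Davies [1993]. He constructed an equivariant high breakdown regression functional that is Lipschitz at models with normal errors, together with a locally Lipschitz dispersion functional. Theorem 2 holds at every data set in $\mathcal D$, however far it is from a model, and gives the dependence on dimension. Ellis [1998] studied the sets on which standard fits are unstable.

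Yohai [1987] combined high breakdown with high efficiency. Jun, Pinkse and Wan [2011] replaced optimization by integration, and obtained equivariance, maximal breakdown and bounded influence at the model. Gao [2020] obtained the minimax error through regression depth. None of these results gives a finite sample bound like (3.7) at contaminated data.

Among recent work, Brown et al. [2024] stabilize least squares near data with bounded leverages and residuals. Iverson et al. [2026] study the sensitivity of mean estimates at a clean Gaussian sample with known covariance. Pittas and Pensia [2024] treat local and gross errors together, but they bound the distance to the true parameter, and such a bound does not vanish with the perturbation.

Several ingredients of the construction are borrowed.

- Measuring a fit through all projections follows Maronna and Yohai [1993]. Comparing a directional scale with an ellipsoid follows Maronna, Stahel and Yohai [1992].
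- The supremum over $B$ in (3.2) is a sup-convolution, as in Lasry and Lions [1986].
- That convex envelopes preserve one-sided smoothness is known [Kirchheim and Kristensen, 2001], and was used for Lipschitz extension by Azagra, Le Gruyer and Mudarra [2021].
- Envelopes over martingales come from Pisier [1975]. Their use here is in the spirit of the extension theorems of Ball [1992] and Naor et al. [2006].
- Exponential weighting as a stabilizing device appears in McSherry and Talwar [2007].

The new step is to carry out this smoothing with a norm that varies with the data, without any loss in dimension, and to keep the bound for gross errors at the same time.

The results have limitations. We have no efficient way to compute $T$, and the constants are large. Data in which about half of the points lie exactly on a hyperplane are outside $\mathcal D$. The comparison with least squares concerns the worst perturbation of a given size, not each perturbation separately. We do not know whether the logarithm in (3.7) is necessary.

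## Appendix

We use three published inequalities.

- **Ball-Carlen-Lieb** [3]: for $q\ge2$, $\operatorname{av}\|G\pm F\|_q^2\le\|G\|_q^2+(q-1)\|F\|_q^2$.
- **Prékopa-Leindler** [4]: if nonnegative measurable functions satisfy $f(\frac{b+b'}2)^2\ge f_+(b)f_-(b')$ for all $b,b'$, then $(\int f)^2\ge\int f_+\int f_-$.
- **Brascamp-Lieb** [4]: a density proportional to $e^{-U}$ on a convex set, with $U-|b|^2/2v$ convex, has covariance at most $vI$. Applied to its exponential tilts, this also bounds the log moment generating function of each centered unit projection by $vs^2/2$.

Constants $c,C$ may change from line to line. They never depend on $N$, $p$ or $r$.

If $k(\Gamma,A)$ and $k(\Gamma',A)$ are both bounded, then $C^{-1}\Gamma\preceq\Gamma'\preceq C\Gamma$. We call such matrices *comparable*. Passing from one to the other changes $[\cdot]$, $\eta$, $\|\cdot\|_q$, $Q$ and $D$ by bounded factors.

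**Lemma 1:** Let $k(I,A)\le k$. The following hold with constants depending only on $k$.

(i) If $|\Phi_B(w)-\Phi_A(w)|\le t\le c$ for all $|w|\le e^{k+1}$, then $B\in\mathcal D$ and $d(A,B)\le Ct$.

(ii) If $\eta(F)\le c$, then $A+F\in\mathcal D$, and each of $d(A,A+F)$, $|k(I,A+F)-k(I,A)|$ and $|k_{A+F}-k_A|$ is at most $C\eta(F)$.

**Proof:** Normalize $w$ by $s_A(w)=1$, so that $|w|\le e^k$. The derivative of $\tau\mapsto\Phi_A(e^\tau w)$ is twice the average of $\rho(1-\rho)$. Each term has logarithmic derivative at most 2 in absolute value. So the derivative is at least $2e^{-k-2}$ for $|\tau|\le1$. Hence $\Phi_B(e^\tau w)=\beta$ has a root with $|\tau|\le Ct$, which proves (i).

The functions $\rho$ and $\rho(1-\rho)$ are 1-Lipschitz with values in $[0,1]$. For $|w|\le e^{k+1}$, their averages therefore change by at most $C\eta(F)$ under $F$. Part (i) and the bound on the logarithmic derivative give the first two estimates in (ii). For the third, apply the second with the comparable matrices $\Gamma_A$ and $\Gamma_{A+F}$. ∎

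**Lemma 2:** Let $k(I,A)\le k$.

(i) $g_A(0)\le2k$, and $|a|\le\exp(2k+1+g_A(a))$ for every $a$.

(ii) If $|a|,|a'|\le H$, then $|a-a'|\le C(g_A(a)+g_A(a'))$.

(iii) If $|a|\le H$ and $\eta(F)\le c$, then $|g_{A+F}(a)-g_A(a)|\le CM^2\eta(F)$.

The constants depend only on $k$ and $H$.

**Proof:** (i) Reflection about $a=0$ is orthogonal, so $d(A,A^0)\le2k$. Also $s_{A^a}(0,1)=s_A(2a,-1)\ge e^{-k}|a|$, whereas $s_A(0,1)\le e^k$.

(ii) Let $\kappa=e^{-k}$ and $K^2=6/\kappa$. Consider the standardized projections $u_i$ of (1.2) in any direction. The fraction with $|u_i|>K$ is at most $\beta/\rho(K)\le\beta+K^{-2}$. The function $\rho+\rho(1-\rho)$ is at most $\min(1,2u^2)$ and has average at least $\beta+\kappa$. So the fraction with $|u_i|\ge1/K$ is at least $\beta+\kappa-2K^{-2}$.

Put $h=a'-a\ne0$. Apply the first bound in direction $(-a,1)$ and the second in direction $(h,0)$. Since $e^{-k}\le\sigma_A\le e^k$, at least a fraction $\kappa/2$ of the rows satisfy
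$$|y_i-a^Tx_i|\le C\sigma_A,\qquad |h^Tx_i|\ge s_A(h,0)/K\ge c|h|\sigma_A.$$
Take $v=h$ in $m_A(a)$ and $v=-h$ in $m_A(a')$. This gives
$$m_A(a)+m_A(a')\ge\frac1N\sum_i\Big[\psi\Big(\frac{y_i-a^Tx_i}{\sigma_A}\Big)-\psi\Big(\frac{y_i-a'^Tx_i}{\sigma_A}\Big)\Big]\psi\Big(\frac{h^Tx_i}{s_A(h,0)}\Big).$$
Every term is nonnegative. The rows just found contribute at least $c|h|$ each, because $\psi'$ is bounded below on bounded intervals, uniformly in $M\ge1$. Since $|h|\le2H$, truncating $m_A$ at 1 only changes the constant.

(iii) The quantity $d(A,A^a)$ changes by at most $2d(A,A+F)$. The logarithms of the scales in $m_A$ change by at most $d(A,A+F)$. Now use Lemma 1 and the bounds $|\psi|\le M$, $|u\psi'(u)|\le M$ and $|\psi(u)-\psi(u')|\le2M\min(1,|u-u'|)$. ∎

It follows that $r_A\le2k_A+1$, and that $|r_{A+F}-r_A|\le CM^2\eta(F)$ when $\eta(F)$ is small.

### Proof of Theorem 2

Every object in (3.1)-(3.4) is invariant when $A,B,\Gamma,a,b,G$ are transformed together. Lebesgue measure in $b$ changes by a constant factor. Hence $T$ is equivariant once it is well defined.

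In Steps 1-6 a level $(k,r)$ is fixed, so that $r\le C$. Constants may depend on $k$ and $M$. In Steps 1-5 they do not depend on $\lambda$, which is chosen last.

**Step 1: the functions $Q$ and $D$.** The function $\sqrt Q$ is a norm, and
$$\tfrac12\|F\|_\infty^2\le Q(F)\le D(F)^2,\qquad \|F\|_\infty\le D(F)\le\min\big(\|F\|_2,\ e\sqrt q\,\|F\|_\infty\big).\tag{A.1}$$
Adding $\pm F$ to either piece of the optimal decomposition of $G$ gives
$$\operatorname{av}Q(G\pm F)\le Q(G)+D(F)^2.\tag{A.2}$$
For the first piece this is the parallelogram law, and for the second it is the Ball-Carlen-Lieb inequality.

**Step 2: the labels.** By Lemmas 1 and 2 we can choose $\theta$ so small that the following holds.

> (∗) Let $k(\Gamma,B)\le k+8$ and $\eta_\Gamma(F)\le\sqrt\theta\,r$. Then $B+F\in\mathcal D$. In passing from $B$ to $B+F$, both $k(\Gamma,B)$ and $k_B$ change by less than 1, and $g_B(a)$ changes by at most $r$ whenever $g_B(a)\le3r$.

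Each displacement to which we apply (∗) is at most $\theta r$ times a constant depending only on $k$. We take $\theta$ small enough to cover these.

If $J_{k+5}(\ell,A)\le1$, then (∗) shows that $A\in\mathcal D$, that $k_A\le k+7$, and that the matrix $\Gamma$ of the label is comparable with $\Gamma_A$.

Call $(\ell,a)$ *relevant* at $(b,A)$ if the bracket in (3.2) is nonnegative. A relevant pair has $J_{k+1}\le1$ and $g_B(a)\le3r$, and hence $g_A(a)\le4r$. In particular, $W(b,A)=0$ unless $A\in\mathcal D$ and $k_A\le k+3$.

Let $k_A\le k+8$, and use $\Gamma_A$-coordinates. For all $b,h,F$,
$$W(b,A+F)\ge W(b,A)-C\eta(F)/r,\tag{A.3}$$
$$\operatorname{av}W(b\pm h,A\pm F)\ge W(b,A)-C(D(F)^2+|h|^2)/r^2.\tag{A.4}$$
Both are trivial if $W(b,A)=0$. Inequality (A.3) is also trivial if $\eta(F)\ge c$, since $W\le R$. Otherwise take a relevant pair.

For (A.3), replace $B$ by $B+F$. The term $Q_\Gamma(A-B)$ is unchanged, and Lemmas 1 and 2 control the other penalties. For (A.4), keep the same pair. Use (A.2) and the fact that $x\mapsto\varphi(|x|^2)$ has bounded Hessian.

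By comparability,
$$\operatorname{cost}(A,G)\ge c\lambda D(G)^2/r^2.\tag{A.5}$$
If $k_A\le k+5$, the label $(\Gamma_A,A)$ has $J_{k+5}=0$, so that
$$\operatorname{cost}(A,G)\le\lambda D(G)^2/r^2.\tag{A.6}$$
In that case only labels with $1-J_{k+5}\ge c$ matter in (3.3), and we obtain
$$\begin{aligned}\operatorname{cost}(A+F,G)&\le(1+C\eta(F)/r)\operatorname{cost}(A,G)&&\text{if }\eta(F)\le cr,\\ \operatorname{av}\operatorname{cost}(A\pm F,G)&\le(1+CD(F)^2/r^2)\operatorname{cost}(A,G)&&\text{if }D(F)\le cr.\end{aligned}\tag{A.7}$$
For the first line, again replace $B$ by $B+F$. For the second, keep the label. The two increments of $J_{k+5}$ are at most $CD(F)/r$ in absolute value, because $\sqrt Q$ is a norm. Their average is at most $CD(F)^2/r^2$, by (A.2). Expand $1/(1-J)$ to second order.

**Step 3: the walk rarely goes far.** Fix $n$, $b$ and $A$ with $k_A\le k+7$, and use $\Gamma_A$-coordinates. Let $0<\varepsilon<1$.

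Start from $A_0=A$. At time $t<n$, choose a step $G_t$ that attains the supremum defining $V_{n-t}(b,A_t)$ to within $\varepsilon/n$. Set $A_{t+1}=A_t\pm G_t$ according to a fair coin. Let $\tau$ be the first $t$ with $Q(A_t-A)\ge(\theta r)^2$, or $n$ if there is none. Put
$$\pi=\Pr\{\tau<n\},\qquad Z=\sum_{t<\tau}\operatorname{cost}(A_t,G_t).$$

Each chosen step costs at most $R+1$. For large $\lambda$, (A.5) and induction on $t$ give $Q(A_t-A)\le(2\theta r)^2$ for $t\le\tau$. By (∗), $|k_{A_t}-k_A|<1$, and the matrices $\Gamma_{A_t}$ are comparable with $I$.

The choice of steps gives
$$V_n(b,A)\le\mathbb E[V_{n-\tau}(b,A_\tau)-Z]+\varepsilon.\tag{A.8}$$
The same steps may be used from any other starting point. Hence, for all $b'$ and $F$,
$$V_n(b',A+F)\ge\mathbb E\Big[V_{n-\tau}(b',A_\tau+F)-\sum_{t<\tau}\operatorname{cost}(A_t+F,G_t)\Big].\tag{A.9}$$

By (A.8), $\mathbb EZ\le R+1$. By (A.2) and (A.5),
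$$\pi(\theta r)^2\le\mathbb EQ(A_\tau-A)\le\mathbb E\sum_{t<\tau}D(G_t)^2\le Cr^2\,\mathbb EZ/\lambda.$$
Therefore
$$\pi\le C\,\mathbb EZ/\lambda\le C/\lambda.\tag{A.10}$$

If $k_A>k+4$, then $W$ vanishes along the stopped walk. So $V_n(b,A)\le R\pi-\mathbb EZ+\varepsilon\le\varepsilon$ for large $\lambda$. If $A\notin\mathcal D$ or $k_A>k+7$, no nonzero step has finite cost, and $V_n=W=0$. We conclude that $V_n(b,A)>0$ implies $A\in\mathcal D$ and $k_A\le k+4$.

**Step 4: $V$ inherits (A.3) and (A.4).** We prove by induction that every $V_n$ satisfies these inequalities with one constant $S$ in place of $C$.

We may assume $V_n(b,A)>0$. Then $k_{A_t}\le k+5$ along the stopped walk, so (A.7) applies at each $A_t$. If $F$ is too large for the corresponding line of (A.7), the claim follows from $0\le V_n\le R$, provided that $S$ exceeds a fixed constant.

Otherwise compare (A.9) with (A.8), averaging (A.9) over $(b\pm h,A\pm F)$ in the case of (A.4). There are three contributions:

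- The costs contribute a constant $C$, by (A.7) and $\mathbb EZ\le R+1$.
- On $\{\tau=n\}$ the terminal function is $W$, which contributes $C$.
- On $\{\tau<n\}$ we have $\tau\ge1$, so the induction hypothesis applies at $A_\tau$. After the change of norm it contributes $CS\pi$.

Letting $\varepsilon\to0$, we obtain the desired inequality with constant $C+CS/\lambda$. Take $S\ge2C$ and $\lambda\ge2C$. The induction closes, and both inequalities pass to $V$.

Passing to the limit in (3.4) and using (A.6) gives a bound in the opposite direction. For $k_A\le k+5$,
$$\operatorname{av}V(b,A\pm F)\le V(b,A)+\lambda D(F)^2/r^2.\tag{A.11}$$

**Step 5: strong convexity in $b$.** Fix $A^*$ with $k_{A^*}\le k$ and $r_{A^*}\le r$. Choose $a^*$ with $g_{A^*}(a^*)\le r_{A^*}$. Use $\Gamma_{A^*}$-coordinates, and let
$$\mathcal N=\{A:\eta(A-A^*)\le\theta r\}.$$

Let $A'$ be a member of $\mathcal N$, or a point of a stopped walk that starts in $\mathcal N$. By (∗), $k(I,A')\le k+1$ and $g_{A'}(a^*)\le2r$. So the pair $((I,A'),a^*)$ carries no penalty, and
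$$V(b,A')\ge W(b,A')\ge\varphi(|b-a^*|^2/r^2).\tag{A.12}$$
In particular $W(b,A')$ is the supremum over relevant pairs. Each of them has $|a-a^*|\le Cr$, by Lemma 2. Hence, for every $b'$,
$$[b'-a]_\Gamma^2/r^2\le C_1(1+|b'-a^*|^2/r^2),\tag{A.13}$$
where $C_1\ge1$ depends only on $k$. We now specify
$$R_0=4(C_1+2),\qquad R=2C_1(1+R_0),\qquad \Omega=\{b:|b-a^*|^2\le R_0r^2\}.$$

Suppose $b\pm h\in\Omega$. By (A.13), the arguments of $\varphi$ at $b$ and $b\pm h$ are at most $R/2$, where $\varphi$ is the identity. So at $A'$ the term $-C|h|^2$ in (A.4) improves to $+c|h|^2$.

Repeat the comparison of Step 4, using this improvement on $\{\tau=n\}$. The coefficient of $|h|^2/r^2$ becomes at least $c(1-\pi)-CS\pi$, which exceeds $c/2$ for large $\lambda$. Thus, for $A\in\mathcal N$, $b\pm h\in\Omega$ and $D(F)\le cr$,
$$\operatorname{av}V(b\pm h,A\pm F)\ge V(b,A)+(c|h|^2-CD(F)^2)/r^2.\tag{A.14}$$
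Also, (A.8), (A.10) and (A.13) give
$$V(a^*,A)\le C_1+CR/\lambda\le C_1+1.\tag{A.15}$$
We fix $\lambda$ large enough for all the requirements so far. From now on constants may depend on it.

**Step 6: stability of the mean.** For $A\in\mathcal N$, let $\nu_A$ be the density proportional to $e^{-pV(\cdot,A)}$ on $\Omega$. Let $\zeta_A=(1-V(\cdot,A)/R_0)_+$. By (A.12), $\zeta_A$ vanishes outside $\Omega$. So (3.5) is the density $\mu_A$ proportional to $\zeta_A^2\nu_A$.

By (A.14) with $F=0$, the bounded function $V-c|b|^2/r^2$ is midpoint convex on $\Omega$, hence convex. The Brascamp-Lieb bounds therefore apply to $\nu_A$ with $v=Cr^2/p$.

Put $U=p(V-V(a^*,A))$. Contracting $\Omega$ toward $a^*$ and using convexity gives $\int_\Omega e^{-tU}\le t^{-p}\int_\Omega e^{-U}$ for $0<t<1$. Jensen's inequality and the limit $t\to1$ yield $\int U\,d\nu_A\le p$. By (A.15),
$$\int V\,d\nu_A\le R_0/4,\qquad \int\zeta_A^2\,d\nu_A\ge9/16.$$
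So $\mu_A$ exists, $\mu_A\le2\nu_A$, and the covariance of $\mu_A$ is at most $2vI$. Since $\mu_A$ is supported in $\Omega$,
$$|T_{k,r}(A)-a^*|\le\sqrt{R_0}\,r.\tag{A.16}$$

Write $\mathcal H(\mu,\mu')=\|\sqrt\mu-\sqrt{\mu'}\|_{L^2}$. For $A,A'\in\mathcal N$, Step 4 gives $|V(\cdot,A)-V(\cdot,A')|\le C\eta(A-A')/r$. The normalizing integrals of $\zeta^2$ are bounded below, so
$$\mathcal H(\mu_A,\mu_{A'})\le C\,\mathcal H(\nu_A,\nu_{A'})+C\eta(A-A')/r.\tag{A.17}$$

Let $\Delta$ be the distance between the means of $\mu_A$ and $\mu_{A'}$. Project on the line through these means and center at their midpoint. The Cauchy-Schwarz inequality gives $\Delta\le\mathcal H(\mu_A,\mu_{A'})\,(2\sqrt{2v}+\Delta)$. Hence
$$\Delta\le C\,\mathcal H(\mu_A,\mu_{A'})\,r/\sqrt p\qquad\text{if }\mathcal H(\mu_A,\mu_{A'})\le1/2.\tag{A.18}$$

Now let $\eta=\eta(F)\le\theta r$. We claim that
$$|T_{k,r}(A^*+F)-T_{k,r}(A^*)|\le C\min\{D(F),\ \sqrt p\,\eta,\ \sqrt{r\eta}\}.\tag{A.19}$$

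*The bound by $D(F)$.* The segment from $A^*$ to $A^*+F$ lies in $\mathcal N$. Divide it into $m$ equal pieces, with $m$ large. Write the ends of one piece as $A\pm F'$, where $F'=F/2m$. Let $f_\pm=e^{-pV(\cdot,A\pm F')}1_\Omega$, $f=e^{-pV(\cdot,A)}1_\Omega$ and $\omega=CpD(F')^2/r^2$. Then
$$\int\sqrt{f_+f_-}\ \ge\ e^{-\omega}\int f\ \ge\ e^{-2\omega}\Big(\int f_+\int f_-\Big)^{1/2}.$$
The first inequality is (A.11). The second follows from (A.14) and the Prékopa-Leindler inequality. Thus $\mathcal H(\nu_{A+F'},\nu_{A-F'})^2\le4\omega$. By (A.17) and (A.18), the mean moves by at most $CD(F)/m$ along this piece. Sum over the pieces.

*The bounds by $\eta$.* The densities $\nu_{A^*}$ and $\nu_{A^*+F}$ differ by a factor of at most $e^{Cp\eta/r}$.

If $p\eta/r\le c$, their Hellinger distance is at most $Cp\eta/r$. Then (A.17) and (A.18) give $\Delta\le C\sqrt p\,\eta\le C\sqrt{r\eta}$.

If $p\eta/r>c$, let $\Delta'$ be the distance between the means of the two densities $\nu$. Jensen's inequality and the bound on the moment generating function give
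$$s\Delta'\le Cp\eta/r+vs^2/2\qquad\text{for all }s>0.$$
So $\Delta'\le C\sqrt{r\eta}$. Since $\mu\le2\nu$, the mean of each $\mu$ is within $\sqrt{2v}\le C\sqrt{r\eta}$ of the mean of its $\nu$. Thus $\Delta\le C\sqrt{r\eta}\le C\sqrt p\,\eta$. This proves (A.19).

**Step 7: combining the levels.** Now let $k$, $\Gamma$ and $A$ be as in the theorem, and use $\Gamma$-coordinates. Choose $a^*$ with $g_A(a^*)\le r_A$.

A level $(k',r)$ with positive weight in (3.6) has $k_A<k'<k_A+2$ and $r_A<r<e^2r_A$. Steps 5 and 6 apply to it with $A^*=A$, so $T(A)$ is well defined. By (A.16) and Lemma 2(ii),
$$|T_{k',r}(A)-a|\le C_0(g_A(a)+1/N)\qquad\text{if }g_A(a)\le2k.\tag{A.20}$$
None of the constants in this inequality involves $M$. This proves part A.

For part B, let $\eta=\eta(F)$ be small. Then $k(I,A+F)\le k+1$ and $g_{A+F}(a^*)\le r_A+C\eta\le2(k+1)$. So (A.20), with $k+1$ in place of $k$, applies to $a^*$ at both data sets. Note that $\eta$ is at most a constant times each of the four quantities in (3.7).

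If $\eta\ge cr_A$, both estimates are within $C\eta$ of $a^*$, and (3.7) follows.

If $\eta<cr_A$, write $\chi_\iota$ and $T_\iota$ for the weights and terms of (3.6). Then
$$\begin{aligned}T(A+F)-T(A)={}&\sum_\iota\chi_\iota(A)\,\big(T_\iota(A+F)-T_\iota(A)\big)\\&+\sum_\iota\big(\chi_\iota(A+F)-\chi_\iota(A)\big)\big(T_\iota(A+F)-a^*\big).\end{aligned}$$
The first sum is bounded by (A.19) and (A.1). The second has at most eight nonzero terms. In each, the weight changes by at most $C\eta/r_A$, by Lemmas 1 and 2. The other factor is at most $Cr_A$, by (A.16) for a level with positive weight at $A$ and by (A.20) for a level with positive weight at $A+F$. So the second sum is at most $C\eta$, and (3.7) follows. ∎

### Proof of Theorem 4

Use $\Gamma$-coordinates, so that $\alpha=0$. Here constants depend only on $\gamma,c_0,c_1$. The vector $\sqrt N\hat\alpha$ has a centered normal limit with second moment at most $Cp$.

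By Theorem 3, $k(I,A)\le k$ with probability tending to one. By (4.2), symmetry and $\hat\alpha\to0$, the difference $\Phi_{A^{\hat\alpha}}-\Phi_A$ tends to zero in probability, uniformly on bounded sets. So Lemma 1 and Theorem 2A give, with probability tending to one,
$$|T(A)-\hat\alpha|\le C(m_A(\hat\alpha)+1/N).$$

Let $\Psi(s,t)=\psi(s)\psi(t)-st$ and $f_{w,w'}(z)=\Psi(w^Tz,w'^Tz)$. By the normal equations, $m_A(\hat\alpha)$ is the supremum over $v$ of the sample mean of $f_{w,w'}$, where
$$w=(-\hat\alpha,1)/\sigma_A,\qquad w'=(v,0)/s_A(v,0).$$
Both vectors lie in a ball of radius $C$.

We have $|\nabla\Psi(s,t)|\le C(|s|+|t|)^3/M^2$. By Hölder's inequality and the eighth moment condition, $(w,w')\mapsto f_{w,w'}$ is Lipschitz into $L^2$ on this ball, with constant $C/M^2$.

By symmetry, $\mathbb Ef_{w,w'}=0$ when $w$ is a multiple of $(0,1)$ and $w'$ has last coordinate zero. At the vectors above, the population mean is therefore at most $C|\hat\alpha|/M^2$ in absolute value.

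The class $\{f_{w,w'}\}$ is pointwise Lipschitz in a bounded finite dimensional parameter, with a square integrable Lipschitz coefficient. It is therefore a Donsker class [22]. By the Sudakov-Fernique inequality, the expected supremum of the absolute value of its limiting Gaussian process is at most $C\sqrt p/M^2$.

Thus $\sqrt N\,m_A(\hat\alpha)$ is bounded by the sum of two variables, each converging in distribution to a limit with mean at most $C\sqrt p/M^2$. Markov's inequality completes the proof. ∎
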